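# Closing the Rank Gap in Sparse Retraining Archives: Optimal Acquisition for Exact Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse retraining archive holds ridge models retrained after uniformly random deletions from $M$ groups. When the deleted curvature has rank at most $r$, Anonymous (2026) showed that $O(2^r[Mr^2+\log(1/\delta)])$ archived models determine all $2^M$ retraining targets with probability $1-\delta$, and that $\Omega(2^r[M-r+\log(1/\delta)])$ are necessary. We remove the factor $r^2$. A linear-algebraic decoder needs only $O(2^r[M+\log(1/\delta)])$ models, for all $M$ and $r$. This is optimal up to a constant whenever $r/M$ is bounded away from one. At fixed rank we also determine the leading constant: the optimal archive size is $(1+o(1))2^rM$. When $M-r$ is positive and bounded, a new construction shows that the answer is $\Theta(2^r\log(r/\delta))$, which exceeds the earlier lower bound. The main tool is a splitting theorem for spaces of affine equations whose determinants have small support on the Boolean cube.

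## 1 Introduction

An exact unlearning procedure must return the model that retraining on the remaining records would produce. Anonymous (2026) asked whether earlier retraining results can supply these models without any access to the data. For ridge regression with $M$ deletable groups and deleted curvature of rank at most $r$, their Theorem 5.1 bounds the required number of random retraining results by

$$c\,2^r[M-r+\log(1/\delta)]\ \le\ n^\star_{\rm exact}(M,r,\delta)\ \le\ C\,2^r[Mr^2+\log(1/\delta)].\tag{1}$$

The lower bound assumes $M>r\ge1$.

The upper bound charges a waiting time of order $2^r$ to each of about $Mr^2$ unknown coefficients. The lower bound hides only $M-r$ parameters behind an event of probability $2^{-r}$. This leaves two questions:

**Q1 (Rank):** *Is any polynomial factor in $r$ needed on top of $2^rM$?*

**Q2 (Sharpness):** *How accurate is the lower bound, at small rank and at nearly full rank?*

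Our contributions are the following.

- **Optimal rank dependence (Q1).** We prove $n^\star_{\rm exact}=O(2^r[M+\log(1/\delta)])$ with a universal constant and no additional assumption on the instance (Theorem 5.1).
- **Leading constant (Q2).** For fixed $r$ we prove $n^\star_{\rm exact}=(1+o(1))2^rM$ (Theorem 5.2).
- **Nearly full rank (Q2).** We prove a lower bound of order $2^r\log r$. Hence $M$ cannot be replaced by $M-r$ in our upper bound (Proposition 5.3).
- **Recovery algorithm.** Our decoder uses only Gaussian elimination and certifies each target that it solves for (Section 5.3).

## 2 Related Work

**Machine unlearning.** Exact deletion is usually obtained from stored statistics or from a training procedure designed for it (Cao & Yang, 2015; Bourtoule et al., 2021). The archive model is due to Anonymous (2026), and (1) is the best earlier bound known to us. We use that paper's response geometry, its idea of detecting violated equations through low-degree polynomials, its rank-growth lemma, and its gate lower bound. Fitting a shared equation to observed solutions comes from operator inference (Peherstorfer & Willcox, 2016).

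**Sampling low-degree polynomials.** Abbe, Shpilka & Wigderson (2015) analyze erasure recovery for Reed–Muller codes by comparing the dimension of a subspace with the size of its support, building on Wei (1991). Weinberger (2026) determines noisy sampling thresholds for general low-degree subspaces. We also compare dimension with support, but degree and dimension alone cannot give Theorem 5.1 (Section 4). Theorem 5.2 uses polynomial anticoncentration (Razborov & Viola, 2013), together with a decision-tree decomposition of the kind used by Meka, Nguyen & Vu (2016).

**Splitting theorems.** Lovitz & Petrov (2021) show that a finite set of product tensors splits when its factors span sufficiently large spaces. Blomenhofer & Lovitz (2026) prove a Kruskal theorem for alternating tensors. Proposition 4.3 follows the principle of Lovitz and Petrov, but its bound depends on the density of a set rather than on its cardinality or linear rank. Our proof does not invoke these results.

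## 3 Problem Formulation

### 3.1 Ridge responses

We keep the model of Anonymous (2026). An instance consists of records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, disjoint nonempty groups $G_1,\dots,G_M$ of records, and $\lambda>0$. A mask $z\in\Omega=\{0,1\}^M$ deletes the groups with $z_j=1$. Its target $\theta_z$ minimizes $\lambda\|\theta\|^2+\sum(x_i^\top\theta-y_i)^2$, where the sum runs over retained records. Put

$$H=\lambda I+\sum_i x_ix_i^\top,\qquad H_j=\sum_{i\in G_j}x_ix_i^\top,\qquad b_j=\sum_{i\in G_j}y_ix_i .$$

The response $t_z=\theta_z-\theta_0$ satisfies

$$R_zt_z=w_z,\qquad R_z=H-\sum_jz_jH_j\succ0,\qquad w_z=\sum_jz_j(H_j\theta_0-b_j).\tag{2}$$

The class $\mathcal C_{M,r}$ consists of the instances with $\operatorname{rank}\sum_jH_j\le r\le d$. In this class the responses span at most $r$ dimensions, because $Ht_z\in\operatorname{range}\sum_jH_j$ (Anonymous, 2026, Lemma 4.1).

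### 3.2 Acquisition complexity

**Definition 3.1.** After the instance is fixed, masks $Z_1,\dots,Z_n$ are drawn independently from the uniform measure $\mu$ on $\Omega$. A Borel decoder, possibly randomized, receives the problem sizes, $\lambda$, $\theta_0$, and the pairs $(Z_i,\theta_{Z_i})$. For $0<\delta\le1/4$, let $n^\star_{\rm exact}(M,r,\delta)$ be the least $n$ for which some decoder, on each instance in $\mathcal C_{M,r}$, returns all $2^M$ targets correctly with probability at least $1-\delta$.

The degree of a function on $\Omega$ is the degree of its multilinear representation. Logarithms are natural unless marked otherwise.

## 4 Main Intuition

**Step 1: Pass to scalar residuals.** Set $q=r+1$. Choose $U\in\mathbb R^{d\times r}$ with orthonormal columns whose range contains all responses. The $(q-1)\times q$ matrix

$$P(z)=[\,U^\top R_zU,\ -U^\top w_z\,]$$

is affine in $z$. At every mask it has rank $q-1$, and its kernel is spanned by $(U^\top t_z,1)$. Call an affine map $a:\mathbb R^M\to\mathbb R^q$ a *row*, and define

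$$f_a(z)=\det\begin{pmatrix}P(z)\\ a(z)\end{pmatrix},\qquad V=\{f_a|_\Omega: a\text{ is a row}\}.$$

Call an archive *complete* if no nonzero element of $V$ vanishes at all of its masks.

**Lemma 4.1 (Complete archives).** *Let $\alpha:\mathbb R^M\to\mathbb R^d$ and $\beta:\mathbb R^M\to\mathbb R$ be affine. If $\alpha(z)^\top t_z+\beta(z)=0$ on a complete archive, then this holds on all of $\Omega$.*

*Proof.* For $a=(U^\top\alpha,\beta)$, the relation holds at $z$ exactly when $a(z)\perp\ker P(z)$, that is, when $f_a(z)=0$. □

The space $V$ has degree at most $q$ and dimension at most $q(M+1)$, which already gives a budget of order $2^rMr$. These two facts give nothing better. For $M\ge2r$, the span of the functions $z_1\cdots z_{r-1}z_iz_j$ contains a subspace of dimension $\Theta(Mr)$, all supported on a set of measure $2^{1-r}$.

**Step 2: Use all determinants.** The rows that are consistent with an archive carry more information than their residuals. The determinant of any $q$ of them has degree at most $q$, and it vanishes wherever all their residuals vanish.

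**Definition 4.2 (Systems).** A *system* $(\mathcal E,A)$ consists of a linear space $\mathcal E$ of rows, containing the rows of $P$, and a set $A\subseteq\Omega$, such that:

1. $\mathcal E(z):=\{a(z):a\in\mathcal E\}=\mathbb R^q$ for every $z\in A$;
2. $1_A(z)\det(a_1(z),\dots,a_q(z))$ has degree at most $q$ for all $a_1,\dots,a_q\in\mathcal E$.

Its *residual space* is $W=\{f_a|_A:a\in\mathcal E\}$. The *mass* of $B\subseteq\Omega$ is $\kappa(B)=2^q\mu(B)$. The system *splits* if $(\mathcal E,B)$ is a system for some $\emptyset\ne B\subsetneq A$.

**Step 3: Split or shrink.** The main structural result is a dichotomy.

**Proposition 4.3 (Splitting).** *Let $q\le M$. If a nonempty system does not split and $K=\lceil\kappa(A)\rceil$, then*

$$\dim W\le C\,(K^2+MK^{9/10})$$

*for a universal constant $C$.*

When a system splits, the same samples serve both parts. When it does not, about $2^q\dim W/K$ samples halve its mass. Together with $\dim W\le q(M+1)$, the proposition makes these costs sum to $O(2^qM)$ over dyadic $K$.

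## 5 Theoretical Analysis and Algorithm Design

### 5.1 Acquisition complexity

**Theorem 5.1 (Optimal acquisition).** *There is a universal constant $C$ such that, for all $M,r\ge1$ and $0<\delta\le1/4$,*

$$n^\star_{\rm exact}(M,r,\delta)\le C\,2^r\,[M+\log(1/\delta)].$$

*Consequently, for every $\varepsilon>0$ and all $M\ge(1+\varepsilon)r$,*

$$n^\star_{\rm exact}(M,r,\delta)=\Theta_\varepsilon\big(2^r[M+\log(1/\delta)]\big).$$

The second statement follows from the first and (1). Appendix A proves the first. It uses only that $P$ is affine and has full row rank on $\Omega$, so it also covers nonsymmetric parametric linear systems.

### 5.2 Sharpness

**Theorem 5.2 (Leading constant).** *Fix $r\ge1$. As $M\to\infty$ with $\delta\le1/4$ and $\log(1/\delta)=o(M)$,*

$$n^\star_{\rm exact}(M,r,\delta)=(1+o(1))\,2^rM.$$

Thus the gate family of Anonymous (2026) is asymptotically hardest at fixed rank. Appendix B gives the proof. Near full rank, a coupon-collector obstruction appears.

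**Proposition 5.3 (Nearly full rank).** *For $M>r\ge1$,*

$$2^r\log\frac{r+1}{2}\ \le\ n^\star_{\rm exact}(M,r,\delta)\ \le\ \Big\lceil2^M\log\frac{(r+1)(M+1)}{\delta}\Big\rceil .$$

*Together with (1), this gives $n^\star_{\rm exact}=\Theta(2^r\log(r/\delta))$ when $M-r$ is bounded.*

Appendix C gives the construction.

### 5.3 Recovery algorithm

**Learning the relations.** Compute a basis of the linear space of affine pairs $(\alpha,\beta)$ satisfying $\alpha(Z_i)^\top t_{Z_i}+\beta(Z_i)=0$ for all $i$.

**Answering a request.** Given $z$, solve the equations $\alpha(z)^\top t+\beta(z)=0$ for $t$, with one equation per basis element. If they are consistent, return $\theta_0+t$. Otherwise return $\theta_0$ and mark the request as unresolved.

The $d$ equations in (2) are always among the learned relations, and $R_z$ is invertible. Hence the only possible solution is $t_z$, and an unmarked answer is always correct. By Lemma 4.1, a complete archive leaves no request unresolved. Both steps are Gaussian elimination, so the decoder is Borel and uses $\operatorname{poly}(n,M,d)$ exact arithmetic operations. All our upper bounds therefore follow from bounds on the probability of completeness.

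## 6 Conclusion

Exact recovery from a random retraining archive requires no polynomial overhead in the rank beyond $2^rM$. The order of the acquisition complexity is now known when $M\ge(1+\varepsilon)r$ and when $M-r$ is positive and bounded. Its leading constant is known at fixed rank. In the window $1\ll M-r\ll r$ our bounds do not match: at fixed confidence the answer lies between the orders $2^r(M-r+\log r)$ and $2^rM$. We have not addressed noisy archives.

## A Optimal Acquisition: Structure and Sampling

We use two standard facts, both proved in Anonymous (2026, Lemma A.2).

- **Support bound.** A nonzero function of degree at most $e$ on a subcube is nonzero on at least a $2^{-e}$ fraction of it. Taking a coordinate extends this to vector-valued functions.
- **Rank growth.** Suppose an adapted, nonincreasing, nonnegative integer starts at most at $D$ and, while positive, drops with conditional probability at least $\pi$. Then it is positive after $n$ steps with probability at most $\Pr\{\mathrm{Bin}(n,\pi)<D\}$. This is at most $\epsilon$ if $n\pi\ge2D+8\log(1/\epsilon)$.

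### A.1 From splitting to acquisition

*Proof of Theorem 5.1, assuming Proposition 4.3.* If $q>M$, then $\lceil2^M[M+\log(1/\delta)]\rceil$ samples contain every mask with probability at least $1-\delta$. So assume $q\le M$.

First, every subspace $W'$ of the residual space of a system $(\mathcal E,A)$ is again the residual space of a system. Take $\mathcal E'=\{a\in\mathcal E:f_a|_A\in W'\}$, and let $A'$ be the union of the supports of the elements of $W'$. For $z\in A$, the space $\mathcal E'(z)$ contains the row space of $P(z)$, and it equals $\mathbb R^q$ exactly when $z\in A'$. Determinants from $\mathcal E'$ thus vanish on $A\setminus A'$, so $(\mathcal E',A')$ is a system.

Put $\epsilon=\delta/(q(M+1))$. With $C$ from Proposition 4.3, define

$$D_j=\min\{q(M+1),\,C(4^j+M2^{9j/10})\},\qquad n_j=\big\lceil2^{q+1-j}\,(2D_j+8\log(1/\epsilon))\big\rceil .$$

A system *fails* if a nonzero element of $W$ vanishes at all samples lying in $A$.

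**Claim.** With $n_0+\dots+n_j$ samples, a system of mass at most $2^j$ fails with probability at most $\epsilon\dim W$.

We induct on $j$, and then on $|A|$. An empty system never fails. This covers $j=-1$, since a nonempty system has mass at least $1$ by the support bound. For $j\ge0$ we may assume that the mass exceeds $2^{j-1}$.

Suppose the system splits along $B$. Its failure implies failure of either $W|_B$ or $\{f\in W:f|_B=0\}$. Both are residual spaces of systems on proper subsets of $A$, and their dimensions sum to $\dim W$. A union bound gives the claim.

Suppose it does not split, so that $\dim W\le D_j$. Track the subspace $W'$ vanishing at the samples drawn so far. While its support has mass above $2^{j-1}$, each sample lowers its dimension with probability at least $2^{j-1-q}$. By rank growth, after $n_j$ samples its support has mass at most $2^{j-1}$, except with probability $\epsilon$. In that case $\dim W'\le\dim W-1$. Applying the induction hypothesis to the remaining samples bounds the failure probability by $\epsilon+\epsilon(\dim W-1)$. This proves the claim.

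Apply it with $j=q$ to the space of all rows and $A=\Omega$, whose residual space is $V$. Since

$$\sum_{j\ge0}2^{-j}D_j\le\sum_{j\ge0}\min\{2M^22^{-j},\,C2^j\}+CM\sum_{j\ge0}2^{-j/10}=O(M),$$

an archive of size $O(2^q[M+\log(1/\delta)])$ is complete with probability at least $1-\delta$. □

### A.2 Increments and closure

For the rest of this appendix, fix a nonempty system $(\mathcal E,A)$ and set

$$K=\lceil\kappa(A)\rceil,\qquad p=18\sqrt K .$$

All points and point sets below lie in $A$. The *rank at $z$* of a subspace $\mathcal Q\subseteq\mathcal E$ is $\dim\mathcal Q(z)$. Let $\mathcal E_X$ be the subspace of rows vanishing on $X$, and define

$$\rho(z\mid X)=\dim\mathcal E_X(z),\qquad \Delta(u,v)=\dim\mathcal E_u(v).$$

The *increment* $\rho(z\mid X)$ equals $\dim\mathcal E|_{X\cup\{z\}}-\dim\mathcal E|_X$, and it does not increase as $X$ grows. In particular $\Delta(u,v)=\dim\mathcal E|_{\{u,v\}}-q$ is symmetric. Since $\mathcal Q\cap\mathcal E_u$ has codimension $\dim\mathcal Q(u)$ in $\mathcal Q$,

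$$|\dim\mathcal Q(u)-\dim\mathcal Q(v)|\le\Delta(u,v).\tag{A.1}$$

Thus $\Delta$ is a pseudometric. Distances, balls and diameters refer to it.

Call $F$ *closed* if $\rho(z\mid F)>p$ for all $z\in A\setminus F$. Starting from $X$ and repeatedly adding points of increment at most $p$ produces the smallest closed superset $\operatorname{cl}X$. Define

$$g(B\mid F)=\min\{|X|:B\subseteq\operatorname{cl}(F\cup X)\},\qquad g(B)=g(B\mid\emptyset).$$

If $B\subseteq\operatorname{cl}(B_1\cup B_2)$, then $g(B)\le g(B_1)+g(B_2)$.

For $z\in A$, let $\phi_z$ be the alternating $q$-form $(a_1,\dots,a_q)\mapsto\det(a_i(z))$ on $\mathcal E$, and put $\phi_z=0$ off $A$. The map $z\mapsto\phi_z$ has degree at most $q$. For a tuple $\mathbf a$ of rows, $\omega[\mathbf a]$ denotes the contraction obtained by inserting them as the first arguments of a form $\omega$. It is zero if there are too many rows. For $z\in A$, we have $\phi_z[\mathbf a]\ne0$ exactly when the rows are independent at $z$.

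A *level-$m$ set* is a set $B=A\setminus(F_1\cup\dots\cup F_m)$ with all $F_i$ closed. For a subcube $T$ and $D\subseteq T$, write $\kappa_T(D)=2^q|D|/|T|$.

**Lemma A.1 (Level sets).** *If $B$ has level $m\le p$, then $B$ is the support of $z\mapsto\phi_z[\mathbf a]$ for some $m$ rows $\mathbf a$. Hence $\kappa_T(B\cap T)\ge1$ for every subcube $T$ meeting $B$.*

*Proof.* Take $a_i\in\mathcal E_{F_i}$. The contraction vanishes off $B$. At $z\in B$ each of these spaces has rank above $m$, so the rows can be chosen independent at $z$. A generic choice works at all of the finitely many points of $B$. The support bound gives the last statement. □

**Lemma A.2 (Few generators).** *We have $g(A)\le2K$.*

*Proof.* Let $B$ have level $m$, let $T$ be a subcube, and put $\beta=\sqrt K$. We prove two statements.

- (i) If $D=B\cap T$ and $m+2\kappa_T(D)\le p$, then $g(D)\le\kappa_T(D)$.
- (ii) If $F$ is closed, $D=(B\cap T)\setminus F$ and $m+1+\kappa_T(D)/\beta+4\beta\le p$, then $g(D\mid F)\le2\kappa_T(D)$.

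The lemma is (ii) with $m=0$, $T=\Omega$ and $F=\operatorname{cl}\emptyset$.

Both proofs are by induction on $|D|$, and Lemma A.1 handles $|D|\le1$. Otherwise cut $T$ along a coordinate that is not constant on $D$. Let $T_0$ be a half containing at most half of $D$, and put $D_0=D\cap T_0$. Then

$$1\le\kappa_{T_0}(D_0)=2\kappa_T(D_0)\le\kappa_T(D).$$

For (i), put $D'=D\setminus\operatorname{cl}D_0$. If $D'$ is empty, apply the induction hypothesis to $D_0$ in $T_0$. Otherwise put $D''=D\setminus\operatorname{cl}D'$. The sets $D'$ and $D''$ are disjoint, and each is the intersection of $T$ with a level-$(m+1)$ set. Since $\kappa_T(D_0)\ge\frac12$ and $\kappa_T(D')\ge1$, each has $\kappa_T$ at most $\kappa_T(D)-\frac12$. Induction gives $g(D)\le g(D')+g(D'')\le\kappa_T(D)$.

For (ii), put $F'=\operatorname{cl}(F\cup D_0)$ and $D'=D\setminus F'$. If $D'$ is empty, again apply the induction hypothesis to $D_0$ in $T_0$. Otherwise there are two cases.

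If $\kappa_T(D_0)\le\beta$, then (i), applied in $T_0$ at level $m+1$, gives $g(D_0)\le2\kappa_T(D_0)$. Induction at level $m$ then gives
$$g(D\mid F)\le g(D_0)+g(D'\mid F')\le2\kappa_T(D).$$

If $\kappa_T(D_0)>\beta$, then $\kappa_T(D')\le\kappa_T(D)-\beta$. Induction for the level-$(m+1)$ set $B\setminus F'$, with closed set $\operatorname{cl}\emptyset$, gives $g(D')\le2\kappa_T(D')$. With $F''=\operatorname{cl}(F\cup D')$, induction at level $m$ gives
$$g(D\mid F)\le g(D')+g(D\setminus F''\mid F'')\le2\kappa_T(D).\qquad\square$$

Each of these $2K$ generators could have increment $q$. We will show that, unless the system splits, all but $O(K^{9/10})$ points can be given increment $O(K)$.

### A.3 Contractions

A *list* is a finite sequence $(\mathcal Q_1,\dots,\mathcal Q_k)$ of subspaces of $\mathcal E$. It *kills* an alternating form $\omega$ if $\omega[a_1,\dots,a_k]=0$ for all $a_i\in\mathcal Q_i$. Within a list, a point $u$ stands for $\mathcal E_u$, and $\mathcal Q^k$ stands for $k$ copies of $\mathcal Q$. We use these immediate facts.

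- Killing does not depend on order. The forms killed by a list make up a linear space that is closed under contraction and grows when the list is extended.
- For $z\in A$, the list $\mathcal Q^k$ kills $\phi_z$ exactly when $\dim\mathcal Q(z)<k$.
- A list $X$ of points kills every linear combination of contractions of the $\phi_z$ with $z\in X$.

**Lemma A.3 (Minimal lists).** *Let $\omega\ne0$ be an alternating $(q-m)$-form. Let $X$ be a list of points that kills $\omega$, such that no proper sublist does.*

*(a) If $u\in X$ and $(\mathcal Q_1,\dots,\mathcal Q_k)$ kills $\omega$, then $\dim\mathcal Q_i(u)<m+|X|+i$ for some $i$.*

*(b) If $\mathcal Q^k$ does not kill $\omega$, then $\dim\mathcal Q(u)>k-|X|$ for some $u\in X$.*

*Proof.* (a) By minimality, contraction with suitable $|X|-1$ rows gives a nonzero form $\omega'$ killed by $\mathcal E_u$. Let $i$ be least such that $(\mathcal Q_1,\dots,\mathcal Q_i)$ kills $\omega'$. Contraction with $i-1$ further rows gives a nonzero $(q-m-|X|-i+2)$-form killed by $\mathcal E_u+\mathcal Q_i$. This form descends to $\mathcal E/(\mathcal E_u+\mathcal Q_i)$, which has dimension $q-\dim\mathcal Q_i(u)$. That dimension must be at least $q-m-|X|-i+2$.

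(b) Suppose not, and write $X=(u_1,\dots,u_s)$. Any $k$-dimensional subspace of $\mathcal Q$ meets each $\mathcal E_{u_i}$ in dimension at least $s$. It therefore has a basis whose $i$th vector lies in $\mathcal E_{u_i}$ for $i\le s$. Contracting $\omega$ with this basis gives zero. Thus $\mathcal Q^k$ kills $\omega$, a contradiction. □

For $I\subseteq[M]$ with $|I|=e$, an *$I$-fiber* is a subcube $T$ whose free coordinates are $I$. Put

$$\partial_T\psi=\sum_{z\in T}(-1)^{\sum_{j\in I}z_j}\,\psi_z .$$

If $\psi$ has degree at most $e$, then $\partial_T\psi$ is $(-1)^e$ times the coefficient of $\prod_{j\in I}z_j$, for every $I$-fiber $T$. A set $B$ has on average $2^{e-q}\kappa(B)$ points per fiber.

For a list $\Lambda$, let $A[\Lambda]$ be the set of $z$ such that $\Lambda$ does not kill $\phi_z$.

**Lemma A.4 (Small sets).** *If $\kappa(A[\Lambda])\le L$ for an integer $L\ge1$, then appending some $6L^2$ points to $\Lambda$, with repetition, gives a list that kills every $\phi_z$.*

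*Proof.* Let $B=A[\Lambda]$ be nonempty, and let $\Lambda$ have length $m$. It suffices to remove mass at least $\frac12$ from $B$ by appending $3L$ copies of one point, and to repeat this at most $2L$ times.

Choose a generic tuple $\mathbf a$ with one row from each member of $\Lambda$. It is independent at every point of $B$, and it maximizes $\dim(\mathcal E_u+\langle\mathbf a\rangle)(v)$ simultaneously for all $u,v\in A$. Let $\psi=\phi[\mathbf a]$ have degree $e\le q$, and let $I$ index one of its monomials of degree $e$. Then $\omega=\partial_T\psi$ is nonzero and is the same for all $I$-fibers $T$.

Some fiber contains at most $L$ points of $B$. These points kill $\omega$. Take a minimal killing sublist and a point $u$ in it.

At least half of the fibers contain at most $2L$ points of $B$. For each such $T$, the list $(\mathcal E_v+\langle\mathbf a\rangle)_{v\in T\cap B}$ kills $\omega$. By Lemma A.3(a), some $v\in T\cap B$ satisfies
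$$\dim(\mathcal E_v+\langle\mathbf a\rangle)(u)<m+3L .$$
The left side equals $q-\operatorname{codim}(\mathcal E_u+\mathcal E_v+\langle\mathbf a\rangle)$, so it is symmetric in $u$ and $v$. By the maximality of $\mathbf a$, the list $(\Lambda,\mathcal E_u^{3L})$ kills $\phi_v$. These points $v$ have total mass at least $2^{q-e}/2\ge\frac12$. □

### A.4 Finding clusters

In Appendices A.4 and A.5, assume that $K$ exceeds a sufficiently large universal constant.

Choose a maximal set $\Gamma$ of points whose balls of radius $14K$ are pairwise disjoint and each have mass at least $\sqrt K$. Then $|\Gamma|\le\sqrt K$. Put

$$\mathcal Q=\mathcal E_\Gamma,\qquad \sigma(z)=\dim\mathcal Q(z),\qquad A^*=\{z\in A:\sigma(z)\ge100K\}.$$

The distance from $u$ to any point of $\Gamma$ is at least $\sigma(u)$. So maximality gives

$$\sigma(u)>28K\ \Longrightarrow\ \kappa\{z:\Delta(u,z)\le14K\}<\sqrt K.\tag{A.2}$$

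A *cluster* is a set of mass at least $\frac14$ and diameter at most $p$. A closed set that meets a cluster contains it.

**Lemma A.5 (Clusters).** *If $B$ has level $m\le\sqrt K$ and meets $A^*$, then $B$ contains a cluster.*

*Proof.* Let $\psi=\phi[\mathbf a]$ have support $B$, as in Lemma A.1.

**Stabilizing the degree.** For $k\le99K$, let $e(k)$ be the largest degree of $z\mapsto\psi_z[\mathbf b]$ over $k$-tuples $\mathbf b$ from $\mathcal Q$. These functions are not all zero, since $B$ meets $A^*$ and $m\le K$. The function $e(k)$ is nonincreasing, and the support bound gives $\nu(k):=2^{e(k)-q}K\in[1,K]$. Put $w(k)=m+6\lceil\nu(k)\rceil\le7K$.

Start at $k=28K$, and replace $k$ by $k+3w(k)$ as long as this lowers $e$. Each replacement at least halves $\nu$. So all increases, including the last one tested, total at most
$$36K+3(m+6)(1+\log_2K)\le40K .$$
We obtain $k\ge28K$ with $e(k)=e(k+3w)=:e$, where $w=w(k)$. Write $\nu=\nu(k)$.

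Let $I$ index a degree-$e$ monomial of a contraction of $\psi$ with $k+3w$ rows of $\mathcal Q$. For $I$-fibers $T$ put $\omega_T=\partial_T\psi$. Then $\mathcal Q^k$ kills every difference $\omega_T-\omega_{T'}$, whereas $\mathcal Q^{k+3w}$ kills no $\omega_T$.

**A first center.** Choose a fiber $T_0$ with at most $\nu$ points of $B$, and a minimal list $X\subseteq T_0\cap B$ killing $\omega_{T_0}$. Lemma A.3(b) gives $u\in X$ with $\sigma(u)>k+2w$.

For each fiber $T$, let $N_T$ be the set of points of $T\cap B$ within distance $2w$ of $u$. Let $O_T$ be the rest of $T\cap B$. Call $T$ *good* if $|T\cap B|\le2\nu$ and $|N_T|\le4\sqrt K$. By (A.2) and Markov's inequality, at least a quarter of the fibers are good. Let $\eta_T$ be the part of the sum $\omega_T$ contributed by $N_T$. Then

$$(O_T,\mathcal Q^k)\ \text{ kills }\ \eta_T-\omega_{T_0}.\tag{A.3}$$

**A better center.** Fix a good $T$ and a minimal list $X'\subseteq N_T$ killing $\eta_T$. By (A.3), the list $(X',O_T,\mathcal Q^k)$ kills $\omega_{T_0}$. Apply Lemma A.3(a) at $u$. The bound in that lemma is at most $m+3\nu\le w$ at the positions holding points, and at most $w+k$ at the positions holding $\mathcal Q$. The ranks at $u$ of the members of $O_T$ and of $\mathcal Q$ exceed these bounds. Hence some $v\in X'$ has $\Delta(u,v)\le w$. In particular $X'$ is nonempty, so $\eta_T\ne0$.

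Now let $T'$ be any good fiber. By (A.3) for $T$ and $T'$, the list $(N_{T'},O_{T'},O_T,\mathcal Q^k)$ kills $\eta_T$. Apply Lemma A.3(a) to $\eta_T$ at $v$. The bound is at most $m+6\nu\le w$ at the positions holding points, and at most $w+k$ at the others. By (A.1), the points of $O_T\cup O_{T'}$ are farther than $w$ from $v$, and $\sigma(v)>k+w$. The member supplied by the lemma is therefore a point $v'\in N_{T'}$, and

$$\Delta(v,v')<m+|X'|+|N_{T'}|\le9\sqrt K .$$

Taking one such $v'$ from each good fiber gives a subset of $B$ of mass at least $2^{q-e}/4$ and diameter at most $p$. □

### A.5 Splitting off a component

Among the clusters that contain a point with $\sigma<200K$, choose a maximal disjoint family. Let $X_0$ contain one such point from each member, and put $F_0=\operatorname{cl}X_0$. Then $|X_0|\le4K$. Every cluster containing a point with $\sigma<200K$ meets the family, and so lies in $F_0$. Therefore

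$$\text{every cluster disjoint from }F_0\text{ lies in }\{\sigma\ge200K\}.\tag{A.4}$$

**Lemma A.6 (Splitting criterion).** *Let $L=\lceil K^{1/10}\rceil$. If $g(A^*\setminus F_0)>4K/L$, then the system splits.*

*Proof.* Write $B^*=B\cap A^*$.

**Reducing the mass.** We maintain a level-$m$ set $B\subseteq A\setminus F_0$ with

$$g(B^*)>4\kappa(B^*)/L.\tag{A.5}$$

Initially $B=A\setminus F_0$ and $m=1$. The construction will have $m=O(L\log K)$, so $m+2\le\sqrt K$ throughout.

Build a set $X$ greedily, starting from $\emptyset$. While $B^*\not\subseteq\operatorname{cl}X$, Lemma A.5 gives a cluster in $B\setminus\operatorname{cl}X$. By (A.4) it lies in $B^*$. Adding one of its points to $X$ raises $\kappa(B^*\cap\operatorname{cl}X)$ by at least $\frac14$. In particular $g(B^*)\le4\kappa(B^*)$, and the same bound holds for level-$(m+1)$ subsets of $B$.

Suppose $\kappa(B^*)>L$, so that $s:=g(B^*)>4$. Stop the greedy procedure after $\lfloor s/2\rfloor\ge s/3$ steps, and put

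$$B_1=B\setminus\operatorname{cl}X,\qquad B_2=B\setminus\operatorname{cl}(B_1^*).$$

Both have level $m+1$. We have $\kappa(B_1^*)\le\kappa(B^*)-s/12$. Also $g(B_1^*)\ge s/2$, so $\kappa(B_1^*)\ge s/8$ and $\kappa(B_2^*)\le\kappa(B^*)-s/8$.

The sets $B_1^*$ and $B_2^*$ are disjoint, and $s\le g(B_1^*)+g(B_2^*)$. Hence one of $B_1,B_2$ satisfies (A.5). Passing to it multiplies $\kappa(B^*)$ by at most $1-1/(3L)$.

After $O(L\log K)$ steps we reach $B=A\setminus(F_1\cup\dots\cup F_m)$ with $\kappa(B^*)\le L$. By (A.5), $B^*$ is nonempty. By Lemma A.5 and (A.4), $B$ contains a point with $\sigma\ge200K$.

**Finding a gap.** Put $\ell=6L^2$. For large $K$ we have $2\ell^2+m\le p\le K$. The list $\Lambda=(\mathcal E_{F_1},\dots,\mathcal E_{F_m},\mathcal Q^{100K})$ has $A[\Lambda]\subseteq B^*$. By Lemma A.4, some list $(u_1,\dots,u_\ell,\Lambda)$ kills every $\phi_z$.

Every $z\in B$ with $\sigma(z)\ge101K$ has $\Delta(z,u_i)<\ell$ for some $i$. Otherwise each member of this list would have rank at $z$ at least its position, and we could choose its rows successively to be independent at $z$.

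By (A.1), $\sigma$ takes at most $2\ell^2$ values on these points. Since $\ell^2p=O(K^{9/10})$, there is an integer $k\in[101K,\,200K-p]$ such that no point of $B$ has $\sigma\in[k,k+p]$. Define

$$B^+=\{z\in B:\sigma(z)>k+p\}.$$

This set is nonempty. It is a proper subset of $A$, because its mass is at most $L$.

**Checking the degree.** Let $\omega$ be the coefficient in $1_{B^+}\phi$ of a monomial of degree above $q$. Suppose $\omega\ne0$.

The form $\omega$ is a linear combination of the $\phi_z$ with $z\in B^+$. For each $u_i$ at distance less than $\ell$ from $B^+$, take $2\ell$ copies of one point of $B^+$ at distance less than $\ell$ from $u_i$. The resulting list kills all these $\phi_z$. Pass to a minimal sublist killing $\omega$. It has length at most $2\ell^2$ and contains some $u\in B^+$.

Since $\phi$ has degree at most $q$, the form $\omega$ is also a linear combination of the $\phi_z$ with $z\in A\setminus B^+$. Each such $z$ lies in some $F_i$ or has $\sigma(z)<k$. So $(\mathcal E_{F_1},\dots,\mathcal E_{F_m},\mathcal Q^k)$ kills $\omega$. However,

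$$\dim\mathcal E_{F_i}(u)>p\ge2\ell^2+m,\qquad \sigma(u)>k+p\ge2\ell^2+m+k .$$

This contradicts Lemma A.3(a) for the $q$-form $\omega$. Thus $1_{B^+}\phi$ has degree at most $q$, and $(\mathcal E,B^+)$ is a system. □

### A.6 The dimension bound

*Proof of Proposition 4.3.* In any ordering of $A$, the increments of the points over their predecessors sum to $\dim\mathcal E|_A\ge\dim W$. Rows are affine, so a point in the affine hull of its predecessors has increment zero. Hence at most $M+1$ increments are nonzero, and those of size at most $p$ contribute at most $p(M+1)$ in total.

By Lemma A.2, there is $X_2$ with $|X_2|\le2K$ and $\operatorname{cl}X_2=A$. Listing $X_2$ first gives $\dim W\le2Kq+p(M+1)$, which suffices for bounded $K$.

For large $K$, Lemma A.6 gives $X_1$ with $|X_1|\le4K^{9/10}$ and $A^*\setminus F_0\subseteq\operatorname{cl}X_1$. Order $A$ as follows, skipping repetitions.

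1. List $\Gamma$ and $X_1$. Each increment is at most $q$.
2. List $X_0$. Each increment is at most $\sigma<200K$, because $\Gamma$ has been listed.
3. Close the set, using increments at most $p$. It now contains $F_0$ and $A^*$.
4. List the remaining points of $X_2$. They lie outside $A^*$, so each increment is below $100K$.
5. Close the set again, which exhausts $A$.

Therefore

$$\dim W\le q(\sqrt K+4K^{9/10})+1000K^2+18\sqrt K\,(M+1).$$

Since $q\le M$, this proves the proposition and completes the proof of Theorem 5.1. □

## B The Leading Constant at Fixed Rank

### B.1 Dimension and degree

**Lemma B.1.** *Let $\mathcal E$ be a linear space of affine maps $\{0,1\}^N\to\mathbb R^q$. Suppose the determinants of $q$ elements of $\mathcal E$ are not all identically zero and all have degree at most $t$. Then $\dim\mathcal E\le q+t(N+q)$.*

*Proof.* Induct on $N$. The cases $N=0$ and $q=0$ are immediate. Choose a half-cube $z_N=b$ on which some determinant is nonzero. Restriction to either half loses at most $q$ dimensions. If restriction to the chosen half is injective, apply the induction hypothesis there.

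If all determinants vanish on the other half, then on the chosen half they have degree at most $t-1$. Hence $\dim\mathcal E\le2q+(t-1)(N+q)$, which suffices.

In the remaining case, $\mathcal E$ contains $1_{\{z_N\ne b\}}u$ for some $u\ne0$. Restrict to $z_N\ne b$ and project to $\mathbb R^q/\mathbb Ru$, losing at most $q+N$ dimensions. The new determinants are not all zero. Multiplied by $1_{\{z_N\ne b\}}$ they are, up to a constant, old determinants, so their degree is at most $t-1$. Induction gives $\dim\mathcal E\le(q+N)+q+(t-1)(N+q)$. □

An *$h$-junta* is a subset of $\Omega$ whose membership depends on at most $h$ coordinates. Let $V_Y$ be the subspace of $V$ supported in $Y$.

**Lemma B.2.** *For every $h$-junta $Y$, we have $\dim V_Y\le2^r\mu(Y)M+q(h+q+1)$.*

*Proof.* Assume $V_Y\ne0$, and let $\mathcal E=\{a:f_a\in V_Y\}$. Its determinants vanish off $Y$. Fix the junta coordinates so that some determinant is nonzero on the resulting subcube. Let $t\le q$ be the largest degree of a determinant there. Lemma B.1 gives
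$$\dim V_Y\le\dim\mathcal E\le hq+q+t(M+q).$$

Take a determinant and a degree-$t$ monomial in the free coordinates that attain $t$. The coefficient of this monomial is a nonzero function of the junta coordinates. It has degree at most $q-t$ and vanishes off $Y$. Hence $\mu(Y)\ge2^{t-q}$. As $t$ is an integer, $t\le2^{t-1}\le2^r\mu(Y)$. □

### B.2 Approximating supports

We use the anticoncentration theorem of Razborov & Viola (2013), as stated by Meka, Nguyen & Vu (2016, Theorem 1.3). It implies that a real multilinear polynomial of degree $e\ge1$ with $R$ pairwise disjoint monomials of degree $e$ vanishes on at most a $CR^{-1/(e2^{e+1})}$ fraction of the cube, where $C$ is universal.

**Lemma B.3.** *For every $q$ and $\varepsilon>0$ there is $h$ with the following property. Every $f$ of degree at most $q$ is supported in an $h$-junta $Y$ with $\mu(\operatorname{supp}f)\ge(1-\varepsilon)\mu(Y)$.*

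*Proof.* Choose $R$ so that the anticoncentration bound is at most $\varepsilon$ for all $e\le q$. Build a decision tree. Stop when the restricted polynomial is constant or has $R$ disjoint monomials of its top degree. Otherwise query the variables of a maximal disjoint family of such monomials, which lowers the degree. The depth is at most $q^2R$, so at most $h=2^{q^2R}$ coordinates occur. Let $Y$ be the union of the leaves on which $f$ is not identically zero. □

### B.3 Proof of Theorem 5.2

Fix $0<\varepsilon<1$, take $h$ from Lemma B.3, and let $n=\lceil(1-\varepsilon)^{-2}2^rM\rceil$.

For a nonempty $h$-junta $Y$, track the subspace of $V_Y$ vanishing at the samples drawn so far. While its support has measure at least $(1-\varepsilon)\mu(Y)$, each sample lowers its dimension with at least that probability. By rank growth and Lemma B.2, the support is still this large after $n$ samples with probability at most

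$$\Pr\big\{\mathrm{Bin}(n,(1-\varepsilon)\mu(Y))<2^r\mu(Y)M+q(h+q+1)\big\}.$$

Since $\mu(Y)\ge2^{-h}$, Chernoff's bound makes this at most $e^{-cM}$ for large $M$, with $c=c(r,\varepsilon)>0$.

If a nonzero $f\in V$ vanishes on the archive, this event occurs for the junta that Lemma B.3 assigns to $f$. There are at most $M^h2^{2^h}$ juntas. So the archive is incomplete with probability at most $M^h2^{2^h}e^{-cM}\le\delta$ for large $M$. Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, Anonymous (2026, Eq. (A.17)) shows that for $M>r$ every decoder fails on some fixed instance with probability at least $\Pr\{\mathrm{Bin}(n,2^{-r})<M-r\}$. This tends to one when $n\le(1-\varepsilon)2^rM$. □

## C Nearly Full Rank

*Proof of Proposition 5.3.* Some set of $\dim V\le(r+1)(M+1)$ masks determines every element of $V$. A union bound on missing one of these masks gives the upper bound.

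**Ridge records.** Put $m=r+1$, $d=r$ and $\lambda=\frac14$. Let $D$ be diagonal with distinct entries in $(0,\frac1{4m})$, and put $x(k)=k(I-kD)^{-1}\mathbf 1$. Choose $(u,\beta)\in\mathbb R^{r+1}\setminus\{0\}$ such that

$$h(k)=u^\top x(k)+\beta$$

vanishes at the $r$ points $k=2,\dots,m$. Scale so that $\|u\|^2\le\frac1{4m}$. Necessarily $u\ne0$, so the rational function $h$ has a pole and is nonzero. Its numerator has degree at most $r$. Hence $h(1)\ne0$.

For $s\in\{0,1\}^m$ and $j\le m$, prescribe

$$H_j=D+s_juu^\top,\qquad b_j=-\mathbf 1-s_j\beta u .$$

Each remaining group holds one zero record. Add an undeletable block with covariance $\frac34I-\sum_jH_j\succ0$ and linear term $-\sum_jb_j$. A block with covariance $Q\succ0$ and linear term $b$ is realized by $r$ records, with feature matrix $Q^{1/2}$ and labels $Q^{-1/2}b$. All $2^m$ instances lie in $\mathcal C_{M,r}$, have the same sizes, and satisfy $H=I$ and $\theta_0=0$.

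**What the archive reveals.** For a mask $z$ with $k=\sum_{j\le m}z_j$,

$$R_zx(k)-w_z=-\Big(\sum_{j\le m}s_jz_j\Big)h(k)\,u .$$

So $t_z=x(k)$ for every $s$ unless $k=1$. If $(z_1,\dots,z_m)$ is the $j$th unit vector, then $t_z$ depends only on $s_j$ and determines it.

Let $\xi$ count the unit vectors that do not occur as the first $m$ coordinates of an archived mask. For uniformly random $s$, any decoder succeeds with conditional probability at most $\frac12$ when $\xi\ge1$. Success probability $\frac34$ on every instance thus requires $\Pr\{\xi=0\}\ge\frac12$.

The indicators summed in $\xi$ are pairwise nonpositively correlated, so Chebyshev's inequality gives $\Pr\{\xi=0\}\le1/\mathbb E\xi$. Hence $m(1-2^{-m})^n\le2$. Since $-\log(1-2^{-m})\le2^{1-m}$, we obtain $n\ge2^r\log\frac{r+1}{2}$. □
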